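# Real symmetric random matrices of non-integer order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real symmetric matrix $S$ with independent identically distributed entries, the expectations $\frac1n\langle{\rm Tr}\,S^p\rangle$ are polynomials in the order $n$, so they can be evaluated at any real $n$. We ask when they remain the moments of a probability distribution. For centred entries with unit variance and a finite exponential moment, this happens if and only if $n$ is a positive integer. The proof finds the leading asymptotics of the Fourier transform of the spectral density, continued in $n$. Exponential tails are the threshold: for every $\alpha<1$ there is a symmetric law with $\langle e^{|v|^\alpha}\rangle<\infty$ which allows a whole interval of orders.

## 1. Introduction

Many quantities in random matrix theory depend on a dimension through a formula which makes sense for non-integer values. Whether a probability distribution survives this continuation depends on the model. Two solvable examples behave in opposite ways.

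1) *Wishart matrices.* For a fixed order, the number of degrees of freedom may take every real value above a threshold. This is part of Gindikin's theorem [1].

2) *The Gaussian unitary ensemble.* Here $\frac1n\langle{\rm Tr}\,e^{isH}\rangle=e^{-s^2/2}\,{}_1F_1(1-n;2;s^2)$, see [2], [3]. This function is unbounded, and so is not a characteristic function, unless $n$ is a positive integer.

Both answers rest on closed formulas, which also exist for the Gaussian orthogonal ensemble (GOE) [4]. For entries with an arbitrary law one has much less. Cicuta [5] evaluated the first seven or eight moments of the spectral density as polynomials in $n$ by counting paths. Corrections in powers of $1/n$ are studied in [6]–[9]. These results cannot exclude a large non-integer order: as $n\to\infty$ through real values, each fixed Hankel matrix of rescaled moments tends to the positive definite one of the semicircle law. To our knowledge, the positivity of the whole sequence has not been considered.

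Let $v$ be a real random variable with all moments finite and
$$\langle v\rangle=0,\qquad \langle v^2\rangle=1,\qquad \kappa_3=\langle v^3\rangle,\qquad \kappa_4=\langle v^4\rangle-3. \tag{1.1}$$
These assumptions hold throughout. Let $S_n$ be a real symmetric matrix of order $n$ with independent entries, distributed as $v$ above the diagonal and as $\sqrt d\,v$ on it. The values $d=1$ and $d=0$ give the ensembles $\{S\}$ and $\{S_0\}$ of [5]. Gaussian $v$ with $d=2$ gives the GOE.

Let $m_p$ be the polynomial such that $m_p(n)=\frac1n\langle{\rm Tr}\,S_n^p\rangle$ for $n=1,2,\dots$. For example, if $d=0$,
$$m_2(\nu)=\nu-1,\qquad m_4(\nu)=(\nu-1)\langle v^4\rangle+2(\nu-1)(\nu-2).$$
We call a real number $\nu$ an *admissible order* if $(m_p(\nu))_{p\ge0}$ is the moment sequence of a probability measure on $\mathbb R$.

**Theorem 1.** *If $\langle e^{\delta|v|}\rangle<\infty$ for some $\delta>0$, the admissible orders are exactly the positive integers.*

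For instance, random sign matrices have no spectral density at any non-integer order, however large. The obstruction can be computed. Newton's interpolation formula continues $\frac1n\langle{\rm Tr}\,e^{isS_n}\rangle$ to
$$f(\nu,s)=\sum_{q\ge1}c_q(\nu)\Delta_q(s),\qquad c_q(\nu)=\frac1q\binom{\nu-1}{q-1},\qquad \Delta_q(s)=\sum_{n=1}^q(-1)^{q-n}\binom qn\langle{\rm Tr}\,e^{isS_n}\rangle. \tag{1.2}$$

**Theorem 2.** *The series (1.2) converges for all complex $\nu$ and real $s$. If $\nu$ is fixed and is not a positive integer, then*
$$f(\nu,s)\sim\frac{2\,e^{\,2-d-\kappa_4/2}}{\Gamma(1-\nu)}\;s^{-2\nu-4}\,e^{s^2/2}\qquad (s\to+\infty). \tag{1.3}$$

The growth rate is universal. Theorem 2 needs no exponential moment, but without one the moments need not determine $f$, and Theorem 1 can fail.

**Theorem 3.** *Let $d\in\{0,1\}$, $0<\alpha<1$ and $2<\nu_1<\infty$. There is a symmetric law of unit variance with $\langle e^{|v|^\alpha}\rangle<\infty$ for which every real $\nu\in[2-d,\nu_1]$ is admissible.*

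Section 2 writes $\Delta_q$ as an integral over a sphere. Section 3 evaluates this integral when the number $q$ of visited vertices is of order $s^2$, and proves Theorem 2. Section 4 proves Theorems 1 and 3. A Gaussian average is computed in the Appendix.

Brackets denote averages over the entries. The symbols ${\rm E}$ and ${\rm P}$ refer to auxiliary variables, and $C,c$ are positive constants.

## 2. Enumeration of paths by spanning trees

Let $W_{p,q}$ be the total expected weight of the closed paths of $p$ steps on $\{1,\dots,q\}$ which visit every vertex. Then $\langle{\rm Tr}\,S_n^p\rangle=\sum_q\binom nqW_{p,q}$, and therefore
$$m_p(\nu)=\sum_qc_q(\nu)W_{p,q},\qquad \Delta_q^{(p)}(0)=i^pW_{p,q}. \tag{2.1}$$

The next lemma is a trace form of the formula of Brydges, van der Hofstad and König [10] for the density of local times. Its derivation by counting paths follows the idea of [11], and Lass [12] used the same counting theorem for the Harer–Zagier formula. The letter $T$ runs over spanning trees of $\{1,\dots,q\}$ with an arbitrary root, each edge $x\to y$ pointing towards the root.

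**Lemma 1.** *Let $A$ be a complex $q\times q$ matrix with principal submatrices $A_I$, and let $\psi$ be uniform on the unit sphere of $\mathbb C^q$. Then*
$$\sum_{I\neq\emptyset}(-1)^{q-|I|}\,{\rm Tr}\,e^{A_I}=\frac1{(q-1)!}\,{\rm E}\Big[e^{\psi^*A\psi}\sum_T\prod_{x\to y\in T}A_{xy}\frac{\psi_y}{\psi_x}\Big].$$

*Proof.* The case $q=1$ is trivial. For $q\ge2$, compare the coefficients of $\prod A_{xy}^{k_{xy}}$, reading $k$ as a directed multigraph with $p$ edges. Both vanish unless this graph connects all $q$ vertices and each vertex $x$ has equal in- and out-degree $n_x$.

In that case, by the BEST theorem [13], the number $t$ of spanning trees directed to a given root does not depend on the root, and there are $t\prod(n_x-1)!$ Euler circuits. Marking the first step and identifying parallel edges gives the coefficient on the left,
$$\frac{t\prod_x(n_x-1)!}{(p-1)!\prod k_{xy}!}.$$
On the right, the sum over roots produces $\sum|\psi_x|^2=1$. The coefficient is then $t\,{\rm E}\prod|\psi_x|^{2n_x-2}\big/\big((q-1)!\prod k_{xy}!\big)$. The two agree by Dirichlet's integral. ∎

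Put $\phi(u)=\langle e^{iuv}\rangle$ and $t_{xy}=2\,{\rm Re}\,\bar\psi_x\psi_y$. Take $A=isS_q$. A tree uses each entry at most once, so averaging gives
$$\Delta_q(s)=\frac{s^{q-1}}{(q-1)!}\,{\rm E}\Big[\prod_x\phi(\sqrt d\,s|\psi_x|^2)\sum_T\prod_{x\to y\in T}\phi'(st_{xy})\frac{\psi_y}{\psi_x}\prod_{\{x,y\}\notin T}\phi(st_{xy})\Big], \tag{2.2}$$
where the last product is over pairs of distinct vertices. We shall use the elementary bounds
$$\sum_{x<y}t_{xy}^2+\sum_x|\psi_x|^4\le2,\qquad \sum_T\prod_{x\to y}|t_{xy}|\frac{|\psi_y|}{|\psi_x|}\le\sum_T\prod_{x\to y}2|\psi_y|^2\le q\,2^{q-1}. \tag{2.3}$$
Since $|\phi|\le1$ and $|\phi'(u)|\le|u|$, they give
$$|\Delta_q(s)|\le q\,(2s^2)^{q-1}/(q-1)!\,, \tag{2.4}$$
which proves that (1.2) converges.

## 3. The large $s$ limit and its universality

Put $N=s^2$. The definition of $\Delta_q$ gives $|\Delta_q|\le q2^q$. By this bound and (2.4), the terms of (1.2) with $q<N/2$ or $q>6N$ sum to $O(e^{0.4N})$. From now on $N/2\le q\le6N$ and $s$ is large.

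Write $\xi=s\psi$ and $\xi_x=\sqrt{r_x}\,e^{i\theta_x}$, so that $\sum r_x=N$. Put $u_{xy}=2\,{\rm Re}(\bar\xi_x\xi_y)/s$. The measure $d\xi=dr_1\cdots dr_{q-1}\prod(d\theta_x/2\pi)$ has total mass $V_q=N^{q-1}/(q-1)!$. Formula (2.2) becomes $\Delta_q=\int K\,d\xi$, with
$$K=\prod_x\phi(\sqrt d\,r_x/s)\sum_T\prod_{x\to y\in T}\frac{\phi'(u_{xy})\,\xi_y}{s\,\xi_x}\prod_{\{x,y\}\notin T}\phi(u_{xy}). \tag{3.1}$$

For typical $\xi$ all the $u_{xy}$ are small, and we may use
$$\tau(u):=\phi'(u)/\phi(u)=-u-\tfrac i2\kappa_3u^2+\tfrac16\kappa_4u^3+O(u^4). \tag{3.2}$$
The difficulty comes from configurations in which a few vertices carry much of $\sum r_x$. There $K$ depends on the whole law of $v$ and can be exponentially larger. We show first that their total contribution is negligible.

**Heavy vertices.** Put $L=\log^{20}s$, and let $R$ be either $\log^2s$ or $L$. A vertex is *heavy* if $r_x>R$, and *light* otherwise. Let $H$ be the set of heavy vertices and $k=|H|$. With $\sum'$ denoting sums over light vertices, define
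$$a=1-\epsilon=\frac1N{\sum}'r_x,\qquad b=\frac1N{\sum}'\xi_x^2,\qquad \rho=a^2+|b|^2,\qquad \Lambda=\Big|{\sum}'\xi_x^3\Big|+\Big|{\sum}'r_x\xi_x\Big|.$$
The action of the heavy vertices on a light one is described by two functions of $z\in\mathbb C$:
$$\Phi(z)=\prod_{y\in H}\phi\big(2\,{\rm Re}(\bar z\xi_y)/s\big),\qquad X(z)=\Big(a+b\frac{\bar z}z\Big)\Phi(z)-\frac1z\,\partial_{\bar z}\Phi(z).$$
The Appendix proves that, for all values of the heavy coordinates with $a>0$ and all $|b|\le a$,
$$|X|\le2,\qquad \int|X(z)|^2e^{-|z|^2}\frac{d^2z}\pi\le G:=\frac{\rho+3\epsilon/4}a. \tag{3.3}$$
What matters here is that $3/4<1$. Note also that $G\ge1/2$.

**Lemma 2.** *With $\eta=CR^3(1+\Lambda/s)/N$,*
$$|K|\le s^{C(k+1)}e^{CR^2}e^{-N\rho/2}\max_{|I|\le3k+6}\ \prod_{x\ {\rm light},\ x\notin I}\big(|X(\xi_x)|+\eta\big).$$

*Proof.* Extract from (3.1) the product of $\phi(u_{xy})$ over all pairs of light vertices. For these pairs $|\phi(u)|\le e^{-u^2/2+Cu^4}$, and
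$${\sum_{x<y}}'u_{xy}^2=N\rho-\frac2N{\sum}'r_x^2\ge N\rho-2R,\qquad {\sum_{x<y}}'u_{xy}^4\le CR^2.$$
So this product has modulus at most $e^{-N\rho/2+CR^2}$.

Group the trees according to their root and the edges leaving heavy vertices. There are at most $q^{k+1}$ groups; fix one. Each fixed edge has a factor of modulus at most 2. The diagonal factors and those of the other heavy pairs are common to the group and have modulus at most 1.

For light $x$, let $H_x$ be the set of heavy vertices not joined to $x$ by a fixed edge. Set
$$w_{xy}=-\frac{\xi_y}{s\xi_x}\times\begin{cases}\tau(u_{xy})\prod_{z\in H_x}\phi(u_{xz})& y\text{ light, including }y=x,\\[2pt] \phi'(u_{xy})\prod_{z\in H_x\setminus\{y\}}\phi(u_{xz})& y\in H_x,\\[2pt] 0&\text{otherwise.}\end{cases}$$
For heavy $x$, set $w_{xy}=1$ on the fixed edge leaving $x$ and $w_{xy}=0$ otherwise.

Up to a factor of modulus at most 1, what remains is $\sum_T\prod_{x\to y}w_{xy}$ over the trees with the given root. By the matrix-tree theorem, this is the minor of $\mathcal L={\rm diag}(\sum_yw_{xy})-w$ obtained by deleting the root. The entries of $\mathcal L$ are bounded, because $|w_{xy}|\le Cr_y/N$ for light $x$.

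Call a row $x$ *ordinary* if $x$ is light and $H_x=H$. At most $2k$ rows are not ordinary. For an ordinary row and a light column $y$, (3.2) gives
$$\sum_zw_{xz}=X(\xi_x)+O(\eta),\qquad w_{xy}=\Phi(\xi_x)\frac{\xi_y}{s\xi_x}\big(u_{xy}+\tfrac i2\kappa_3u_{xy}^2\big)+O(R^3/N^2).$$
In the first formula the $\kappa_3$ term is $O(\sqrt R\,\Lambda/s^3)$. In the second, the explicit term is a matrix of rank at most 5.

Hence $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_1$ collects this explicit term, the heavy columns and the rows which are not ordinary. It has bounded entries and rank at most $3k+5$. An ordinary row $x$ of $\mathcal L_0$ has $\ell^1$ norm at most $|X(\xi_x)|+\eta$, after enlarging the constant in $\eta$. The other rows of $\mathcal L_0$ vanish.

Expand the minor by linearity in each row. A non-zero term takes at most $3k+5$ rows from $\mathcal L_1$, and each term is bounded by the product of the $\ell^1$ norms of its rows. This proves the lemma. ∎

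**Lemma 3.** *Fix $H$ and the heavy coordinates. Let $\mathcal E$ be a measurable set of configurations of the other $m=q-k$ coordinates, in which all of them are light. Let ${\rm P}(\mathcal E)$ be its relative volume in the sphere $\sum'r_x=aN$. Then*
$$\int_{\mathcal E}|K|\le s^{C(k+1)}\,e^{CR^9}\,{\rm P}(\mathcal E)^{1/4}\,e^{N/2-N\epsilon/8}.$$

*Proof.* Divide $\mathcal E$ into slices $\mathcal E_j$, on which $j-1\le\Lambda/s<j$. Hoeffding's inequality for the independent phases gives ${\rm P}(\mathcal E_j)\le Ce^{-c(j-1)^2/R^3}$. On a non-empty slice we may replace $\eta$ by $\eta_j=CR^3j/N\le1$.

Next divide the disc $|b|\le a$ into $O(N^2)$ cells of diameter $1/N$, and freeze $b$ in each cell. This changes only the constants in Lemma 2. Finally fix $I$. The choices of a cell and of $I$ cost a factor $s^{C(k+1)}$.

Let $\Pi$ be the resulting product in Lemma 2. To integrate $\Pi^2$ over the whole sphere, bound the factor of one coordinate by a constant. For the other $m-1$ coordinates, insert $e^{aN-\sum r_x}\ge1$ and integrate over $\mathbb C^{m-1}$. By (3.3) and $G\ge1/2$,
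$$\int\Pi^2\le C\,2^{|I|}e^{aN}G^{m-1}e^{CR^3j}.$$
The sphere has volume $(aN)^{m-1}/(m-1)!$, and $(aGN)^{m-1}/(m-1)!\le e^{aGN}$. The Cauchy–Schwarz inequality therefore gives
$$e^{-N\rho/2}\int_{\mathcal E_j}\Pi\le C\,2^{|I|}e^{CR^3j}\,{\rm P}(\mathcal E_j)^{1/2}\,e^{N(a+aG-\rho)/2}.$$
Here $a+aG-\rho=1-\epsilon/4$. Use ${\rm P}(\mathcal E_j)^{1/2}\le{\rm P}(\mathcal E)^{1/4}{\rm P}(\mathcal E_j)^{1/4}$ and sum over $j$. ∎

**Typical configurations.** Put $\gamma=N/q$. Let $\mathcal G$ be the set where $\max r_x\le L$ and
$$\Big|\sum_xr_x^{j/2}e^{il\theta_x}\Big|\le sL^8\quad(0\le j\le4,\ 1\le|l|\le4),\qquad \Big|\sum_xr_x^2-2\gamma N\Big|\le sL^9, \tag{3.4}$$
for integers $j,l$. We claim that
$$\int_{\mathcal G^c}|K|\,d\xi\le e^{N/2-cL}. \tag{3.5}$$

Where $\max r_x>L$, apply Lemma 3 with $R=\log^2s$. Now $k\ge1$ and $N\epsilon\ge\max(R^{10},kR)$, so its bound is at most $s^{-5k}e^{N/2-L/16}$. The choices of $H$ and of the heavy coordinates have total mass at most $(6s^4)^k$. The sum over $k$ converges.

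Where $\max r_x\le L$, apply Lemma 3 with $R=L$ and $H=\emptyset$. It suffices to show that the part of this region where (3.4) fails has probability at most $e^{-cL^{12}}$. For the first condition this is Hoeffding's inequality for the phases.

For the second condition, write $r_x=N\zeta_x/\sum\zeta_y$ with independent standard exponential variables $\zeta_x$. Outside a set of probability $e^{-cL^{12}}$, the Chernoff and Hoeffding bounds give
$$\Big|\sum\zeta_x-q\Big|\le sL^6,\qquad \Big|\sum\min(\zeta_x,7L)^2-2q\Big|\le sL^8.$$
Then $\max r_x\le L$ forces $\max\zeta_x\le7L$, and the second condition follows. This proves (3.5). Since ${\rm P}(\max r_x>L)\le q(1-L/N)^{q-1}$, we also have ${\rm P}(\mathcal G)\to1$.

Write $\tilde O(s^{-j})$ for $O(L^Cs^{-j})$, and put
$$B=\frac1s\sum_x\xi_x^2,\qquad \Theta=\frac1s\sum_xe^{-2i\theta_x}.$$

**Lemma 4.** *Uniformly on $\mathcal G$,*
$$K=\frac{(-1)^{q-1}}N\,e^{-N/2}\,e^{(2-d-\kappa_4)\gamma+\kappa_4\gamma^2/2}\;e^{-|B|^2/2+B\Theta}\,\big(|B|^2+\tilde O(s^{-1})\big).$$

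*Proof.* We have $\sum_{x,y}u_{xy}^j=s^{-j}\sum_l\binom jl\big|\sum_x\xi_x^l\bar\xi_x^{\,j-l}\big|^2$. By (3.4), the sums of $u^2,u^3,u^4,|u|^5$ over pairs $x<y$ are respectively
$$N+|B|^2-4\gamma,\qquad 0,\qquad 12\gamma^2,\qquad 0,$$
up to $\tilde O(s^{-1})$. Hence
$$\prod_x\phi(\sqrt d\,r_x/s)\prod_{x<y}\phi(u_{xy})=\exp\Big(-\frac{N+|B|^2}2+(2-d)\gamma+\frac{\kappa_4\gamma^2}2+\tilde O(s^{-1})\Big). \tag{3.6}$$

Define the symmetric matrix $A_{xy}=-\tau(u_{xy})/s$, including its diagonal, and put $M={\rm diag}\big((A\psi)_x/\psi_x\big)-A$. Apply the matrix-tree theorem and conjugate by ${\rm diag}\,\psi$. This shows that $K$ equals (3.6) times $(-1)^{q-1}$ times the sum of the principal minors of $M$ of order $q-1$. Since $M\psi=0$, this sum is the product of the other $q-1$ eigenvalues, which is $\det(M+\psi\psi^*)$.

Write $A=\psi\psi^*+\bar\psi\psi^T+A'$. By (3.2), $A'$ is the sum of the matrix $i\kappa_3u_{xy}^2/2s$, of rank at most 3, and a matrix with entries $\tilde O(s^{-4})$. So $A'$ has trace norm $\tilde O(s^{-1})$. Moreover
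$$\delta_x:=\frac{(A'\psi)_x}{\psi_x}=\frac{i\kappa_3}{2s^3}\Big(\frac{\bar\xi_x^2}{\xi_x}\sum_y\xi_y^3+2\bar\xi_x\sum_yr_y\xi_y+\xi_x\sum_yr_y\bar\xi_y\Big)-\frac{\kappa_4\gamma\,r_x}N+\tilde O(s^{-3}).$$
By (3.4), $\delta_x=\tilde O(s^{-2})$ and $\sum\delta_x=-\kappa_4\gamma+\tilde O(s^{-1})$.

Put $b=\psi^T\psi=B/s$ and $F={\rm diag}(be^{-2i\theta_x}+\delta_x)-A'$. Then $F$ is symmetric, $\|F\|=\tilde O(s^{-1})$, and
$$M+\psi\psi^*=1+F-\bar\psi\psi^T,\qquad (1+F)\psi=\psi+b\bar\psi.$$
These two identities give
$$\det(M+\psi\psi^*)=\det(1+F)\,\big(1-\psi^T(1+F)^{-1}\bar\psi\big)=\det(1+F)\;b\;\bar\psi^T(1+F)^{-1}\bar\psi. \tag{3.7}$$

Removing $A'$ changes $\det(1+F)$ by a factor $1+\tilde O(s^{-1})$. Expanding the logarithms of the diagonal entries, and using (3.4) for $\sum e^{-4i\theta_x}$, we get
$$\det(1+F)=\exp\big(B\Theta-\kappa_4\gamma+\tilde O(s^{-1})\big).$$

Finally $\bar\psi^TF\bar\psi=\tilde O(s^{-2})$. For the terms $be^{-2i\theta_x}$ and $i\kappa_3u_{xy}^2/2s$ this follows from (3.4), and the rest of $F$ has norm $\tilde O(s^{-2})$. So $\bar\psi^T(1+F)^{-1}\bar\psi=\bar b+\tilde O(s^{-2})$. Insert these estimates in (3.7) and multiply by (3.6). ∎

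**Proof of Theorem 2.** If $|q-N|>sL^9$, then $V_q\le e^{N-cL^{18}}$, while $|K|\le e^{-N/2+2L^{16}}$ on $\mathcal G$. With (3.5), this gives $|\Delta_q|\le e^{N/2-cL}$. These terms are negligible.

For the remaining terms $q/N\to1$. Use the representation by the variables $\zeta_x$ and the central limit theorem. The pair $(B,\bar\Theta)$ converges in law to a circular complex Gaussian vector with
$${\rm E}|B|^2=2,\qquad {\rm E}|\Theta|^2=1,\qquad {\rm E}\,B\Theta=1.$$
In the limit $\Theta=\bar B/2+\Theta'$, with $\Theta'$ circular and independent of $B$. Thus ${\rm E}[e^{B\Theta}\,|\,B]=e^{|B|^2/2}$, and
$${\rm E}\big[|B|^2e^{-|B|^2/2+B\Theta}\big]=2.$$

To justify passing to the limit, note that $(1+|B|^2)\,|e^{-|B|^2/2+B\Theta}|\le Ce^{0.6|\Theta|^2}$. Independence of the phases gives ${\rm E}\,e^{2{\rm Re}(\bar z\Theta)}\le e^{q|z|^2/N}$. Averaging over a complex Gaussian $z$ with ${\rm E}|z|^2=0.9$ yields ${\rm E}\,e^{0.9|\Theta|^2}\le(1-0.9\,q/N)^{-1}$. The integrands are therefore uniformly integrable.

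Lemma 4 and (3.5) now give, uniformly for $|q-N|\le sL^9$,
$$\Delta_q=(-1)^{q-1}\,V_q\,\frac{e^{-N/2}}N\,\big(2e^{2-d-\kappa_4/2}+o(1)\big)+O(e^{N/2-cL}).$$
In the same range,
$$c_q(\nu)=(-1)^{q-1}\frac{\Gamma(q-\nu)}{\Gamma(1-\nu)\,q!}\sim\frac{(-1)^{q-1}N^{-\nu-1}}{\Gamma(1-\nu)}.$$
The alternating signs cancel, and the $V_q$ in this range sum to $(1+o(1))e^N$. This proves (1.3). ∎

The GOE provides a check. Its duality with the symplectic ensemble [14] gives $f(-2,s)=e^{s^2/2}$ and $f(-4,s)=(1+s^2+s^4/12)\,e^{s^2/2}$. Both agree with (1.3).

## 4. Tails and positivity

**Exponential tails: proof of Theorem 1.** Positive integers are clearly admissible.

If $v$ has an exponential moment, then $\phi$ is analytic with bounded second derivative in a strip around $\mathbb R$. There $|\phi'(u)|\le C|u|$ and $|\phi(u)|\le e^{C|u|^2}$. By (2.2) and (2.3), in a possibly narrower strip,
$$|\Delta_q(s)|\le q\,e^{C|s|^2}(C|s|^2)^{q-1}/(q-1)!\,.$$
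So $f(\nu,\cdot)$ is analytic in that strip. By (2.1), its Taylor series at the origin is $\sum m_p(\nu)(is)^p/p!$.

Suppose a probability measure has the moments $m_p(\nu)$. This series has a positive radius of convergence, so the characteristic function of the measure is analytic in a strip and equals $f(\nu,\cdot)$ on $\mathbb R$. Then $|f(\nu,s)|\le1$ for all real $s$. By Theorem 2, $\nu$ is a positive integer. ∎

**Stretched exponential tails: proof of Theorem 3.** We construct a sparse law which dominates all the corrections it generates.

Fix $\beta\in(\alpha,1)$ and put $w(x)=e^{|x|^\beta}$. The complex measures with $\|\mu\|=\int w\,d|\mu|<\infty$ form a Banach algebra under convolution. Attach to each $\mu$ the formal series $\sum_p\frac{(is)^p}{p!}\int x^pd\mu$. Let $\mathcal A$ be the Banach algebra of these series, with the quotient norm. Every coefficient is a continuous functional on $\mathcal A$.

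The series $s$ belongs to $\mathcal A$, and this is where $\beta<1$ is essential. Take $\beta<\beta'<1$ and a compactly supported function of Gevrey class $1/\beta'$ which equals $s$ near 0. Its inverse Fourier transform is $O(e^{-c|x|^{\beta'}})$ and represents $s$. Since $\|e^{ixs}\|\le w(x)$, integration in $x$ gives
$$\|\sin xs\|+\|\cos xs-1\|\le C|x|\,w(x).$$

Let $\sigma$ be an even complex measure with $\|\sigma\|\le1$, and give $v$ the complex law $(1-\sigma(\mathbb R))\delta_0+\sigma$. The variance will be normalized at the end. Every eigenvalue of $S_n$ is at most $\sum_{x\le y}|(S_n)_{xy}|$ in modulus, and $w$ is submultiplicative. So each $\Delta_q$ is a continuous polynomial in $\sigma$ with values in $\mathcal A$. We claim that
$$\|\Delta_q\|\le C^q/q!\qquad(\|\sigma\|\le1). \tag{4.1}$$

It suffices to treat $q\ge3+6/\beta$. Formula (2.2) still holds coefficient by coefficient, with $\phi(u)=1+\int(\cos ux-1)\,d\sigma$. For $|t|<1$,
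$$\|\phi(ts)-1\|+\|\phi'(ts)\|\le C|t|\sup_x\frac{(1+x^2)\,w(tx)}{w(x)}\le\frac{C|t|}{(1-|t|)^{2/\beta}}.$$
The arguments $t$ in (2.2) are the $t_{xy}$ and, if $d=1$, the $|\psi_x|^2$. Their moduli sum to at most $q$, and by (2.3) at most three of the moduli exceed $3/4$. Each is at most $|\psi_x|^2+|\psi_y|^2$ for some $x\ne y$. Using (2.3) for the sum over trees,
$$\|\Delta_q\|\le\frac{C^q}{(q-1)!}\sum_{x<y}{\rm E}\,\big(1-|\psi_x|^2-|\psi_y|^2\big)^{-6/\beta}.$$
The variable in parentheses has density $(q-1)(q-2)z^{q-3}(1-z)$ on $[0,1]$. So each expectation is at most $q^2$, and (4.1) follows.

Let $Q_q(\sigma)$ be the part of $\Delta_q$ of degree at least two in $\sigma$. The lower degrees are found from matrices with at most one non-zero entry, so
$$\sum_pm_p(\nu)\frac{(is)^p}{p!}=1+(\nu-1+d)\int(\cos sx-1)\,d\sigma+\sum_qc_q(\nu)\,Q_q(\sigma). \tag{4.2}$$
Let $b_q$ be the maximum of $|c_q|$ on $[1,\nu_1]$; it grows at most polynomially in $q$. By (4.1) and Cauchy's estimates, for $\|\sigma\|,\|\sigma'\|\le\delta\le1/4$,
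$$\sum_qb_q\,\|Q_q(\sigma)-Q_q(\sigma')\|\le C\delta\,\|\sigma-\sigma'\|. \tag{4.3}$$

Start with $\sigma_{-1}=0$, and let $\sigma_0$ be a small positive multiple of $\delta_1+\delta_{-1}$. Given real even $\sigma_j$ and $\sigma_{j-1}$, the series $Q_q(\sigma_j)-Q_q(\sigma_{j-1})$ is real and even. Represent it by a real even measure $\mu_{q,j}$ whose norm is at most twice the quotient norm. Set
$$\sigma_{j+1}=\sigma_j+\sum_qb_q\,|\mu_{q,j}|.$$
If $\sigma_0$ is small enough, (4.3) gives $\|\sigma_{j+1}-\sigma_j\|\le\frac12\|\sigma_j-\sigma_{j-1}\|$ by induction. So the $\sigma_j$ converge to a positive even measure $\sigma\ge\sigma_0$, with
$$\|\sigma\|\le2\|\sigma_0\|,\qquad \sum_{q,j}b_q|\mu_{q,j}|\le\sigma.$$

The sum $\sum_j\mu_{q,j}$ represents $Q_q(\sigma)$. By (4.2), the $m_p(\nu)$ are the moments of
$$\big(1-(\nu-1+d)\,\sigma(\mathbb R)\big)\,\delta_0+(\nu-1+d)\,\sigma+\sum_{q,j}c_q(\nu)\,\mu_{q,j}.$$
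For $\nu\in[2-d,\nu_1]$ the second term dominates the third. The first is positive if $2\nu_1\|\sigma_0\|<1$. So this is a probability measure.

Rescaling $v$ to unit variance preserves admissibility. Since $\beta>\alpha$, the rescaled variable satisfies $\langle e^{|v|^\alpha}\rangle<\infty$. ∎

**Non-zero mean.** The centring in (1.1) cannot simply be omitted. If every entry equals 1, then $m_p(\nu)=\nu^{p-1}$ for $p\ge1$. These are the moments of $(1-1/\nu)\delta_0+\delta_\nu/\nu$ for every real $\nu\ge1$. We have not decided whether Theorem 1 extends to non-constant entries with non-zero mean.

## 5. Appendix

We prove (3.3). Let $Z=s^{-1}\sum_{y\in H}v_y\xi_y$, where the $v_y$ are independent copies of $v$. Then $\langle Z\rangle=0$ and $\langle|Z|^2\rangle=\epsilon$. Moreover
$$\Phi(z)=\langle e^{2i{\rm Re}(\bar zZ)}\rangle,\qquad X=\Big(a+b\frac{\bar z}z\Big)\Phi-Y,\qquad Y=\frac1z\langle iZe^{2i{\rm Re}(\bar zZ)}\rangle.$$
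Centring gives $|Y|\le2\epsilon$, so $|X|\le2a+2\epsilon=2$.

Let $Z'$ be an independent copy of $Z$, and put
$$U=Z-Z',\qquad t=|U|^2,\qquad D=\langle1-e^{-t}\rangle\le2\epsilon.$$
Let $z$ have density $e^{-|z|^2}/\pi$, and write $\chi=e^{2i{\rm Re}(\bar zU)}$. Expanding the exponential gives
$${\rm E}\chi=e^{-t},\qquad {\rm E}\frac\chi z=i\frac{1-e^{-t}}U,\qquad {\rm E}\frac\chi{\bar z}=i\frac{1-e^{-t}}{\bar U},\qquad {\rm E}\frac{z\chi}{\bar z}=-\frac U{\bar U}\,h(t),$$
where $h(t)=(1-e^{-t})/t-e^{-t}$. The last three averages are zero if $U=0$. We have $0\le2h(t)\le1-e^{-t}$, the upper bound being equivalent to $\tanh(t/2)\le t/2$.

Now $|\Phi|^2=\langle\chi\rangle$ and $\bar\Phi Y=\langle iZ\chi\rangle/z$. After averaging over $z$, the symmetry $Z\leftrightarrow Z'$ allows us to replace the factor $Z$ by $U/2$. Expanding the square gives
$${\rm E}|X|^2=\rho(1-D)+aD+{\rm Re}\Big[\bar b\,\Big\langle\frac U{\bar U}\big(1-e^{-t}-2ah(t)\big)\Big\rangle\Big]+{\rm E}|Y|^2.$$
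The third term is at most $|b|D$.

Since $Z$ is centred, the Cauchy–Schwarz inequality gives $|Y|^2\le\epsilon(1-|\Phi|^2)/|z|^2$. Also $1-|\Phi|^2\le2\langle({\rm Re}\,\bar zU)^2\rangle$, whose average over the phase of $z$ is $2\epsilon|z|^2$. So ${\rm E}|Y|^2\le2\epsilon^2$.

As $a+|b|-\rho\le1/2$, we obtain
$${\rm E}|X|^2\le\rho+D\,(a+|b|-\rho)+2\epsilon^2\le\rho+\epsilon+2\epsilon^2.$$
Finally, $\rho\ge a^2$ and $a\epsilon\le1/4$ give
$$a\,{\rm E}|X|^2\le\rho+\epsilon\,(a-\rho+2a\epsilon)\le\rho+3a\epsilon^2\le\rho+\tfrac34\epsilon,$$
which is (3.3). ∎
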